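# Logarithmic or Linear: Deterministic Service Migration on Minor-Closed Classes of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual server can follow its clients through a substrate network. Requests pay the latency to the server, and a migration pays for the narrowest link on its path. Deterministic algorithms based on gravity centers are $O(\log n)$-competitive on $n$ nodes if all bandwidths are equal, but their guarantee degrades linearly with the ratio between the bandwidths. This paper asks on which topologies that loss can be avoided.

Let $\nu$ be the size of a largest matching between two disjoint connected parts of the topology. For one server and one provider, we prove that the optimal deterministic ratio of every topology, in the worst case over latencies and bandwidths, lies between $2\nu-1$ and $O(\nu^2\log n)$. It is therefore $O(\log n)$ on trees and rings, but at least $n-1$ on ladders, even with two access points. On every minor-closed class the ratio is either $O(\log n)$ or $\Theta(n)$, and three families of minors decide which. The lower bound uses exponentially spread latencies and bandwidths. The upper bound comes from a derandomization whose loss depends only on $\nu$, and it extends to several providers with ratio $O(\nu^4\log^2 n)$.

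## I. Introduction

Network virtualization lets a service move towards its users. Two different properties of the substrate determine whether a move is worthwhile: latency governs the cost of access, and bandwidth governs the cost of transferring the server. A nearby node may be expensive to move to, and a distant one may be cheap.

Arora, Bienkowski, Feldmann, Schaffrath and Schmid [1] studied this tradeoff by competitive analysis. Their deterministic algorithm CEN moves the server to a gravity center of the nodes that have been good locations recently. It is $O(\log n)$-competitive under constant bandwidth. In general its bound is $O(\mu\log n)$, where $\mu$ is the ratio of the largest to the smallest bandwidth.

Randomized algorithms can avoid the factor $\mu$ on every network (Section II-B). We show that for deterministic algorithms the answer depends on the topology, through a single parameter. On a ring, logarithmic performance is possible for all bandwidths. On a ladder, there are latencies and bandwidths for which every deterministic algorithm has a linear ratio.

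### A. Related Work

**Service Migration.** The model and a randomized $O(\mu\log n)$-competitive algorithm are due to Bienkowski et al. [4]. The gravity center algorithm and the extension to several providers appear in [1]; see also the journal article [3]. The lower bound given in [1] is $\Omega(\log n/\log\log n)$ on paths and comes from online function tracking [5]. We know of no earlier classification of topologies for this problem. If access and migration costs are proportional, one obtains page migration, which has a constant ratio on all networks (see, e.g., [2]).

**Metrical Task Systems.** Service migration is a metrical task system, so a deterministic ratio of $2n-1$ is always possible [6]. The matching lower bound of [6] uses tasks that penalize only the algorithm's current state. Latencies obey the triangle inequality and do not provide such tasks in general.

Bubeck and Rabani [8] obtain a linear lower bound with only two tasks, on a metric made of close pairs of points; see [11] for further results on restricted request sets. Their construction is the closest relative of our lower bound. However, their two tasks vanish on complementary halves of the states and vary exponentially elsewhere, so they are not distances to two access points. Our analysis uses the classical method of averaging over several offline schedules [6], [12].

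**Derandomization.** Cosson and Massoulié [9] simulate any randomized task system algorithm by $n^2$ deterministic agents, using hysteresis to limit their movement. We also use hysteresis, but we have only one agent. We take the use of gravity centers from [1]. Selecting a smallest ball that holds most of a distribution is a standard device of robust estimation [13].

**Bonds.** A bond is a cut with two connected sides. Largest bonds are studied in [10]. Our parameter counts only pairwise disjoint links of a bond.

### B. Contributions and Organization

For a connected graph $G$ with $n\ge2$ nodes, let $\nu(G)$ be the largest size of a matching between two disjoint connected node sets. Let $\rho(G)$ be the supremum, over all latencies, bandwidths and access points, of the optimal deterministic ratio for one server and one provider. Our main result is that for **every** $G$,

$$2\nu(G)-1\;\le\;\rho(G)\;\le\;O\!\left(\nu(G)^2\log n\right).$$

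Section II defines the model. Section III proves the lower bound. It needs two access points, and on ladders it is within a factor of about two of the general upper bound $2n-1$.

Section IV shows that any randomized algorithm can be made deterministic at a loss of $O(\nu^2)$. This gives the upper bound and the dichotomy for minor-closed classes. It also shows that the largest possible advantage of randomization on $G$ is polynomially related to $\nu(G)$, independently of $n$. Section V treats several providers, and Section VI concludes.

## II. Architecture

### A. Cost Model

We use the single-server model of [1], with latency as the access cost. The *topology* is a connected graph $G=(V,E)$ with $n\ge2$ nodes. Each link $e$ has a latency $\lambda(e)>0$ and a *transfer cost* $\beta(e)>0$, which is the server size divided by the bandwidth of $e$. A *network* consists of a topology, these values, a set of access points and a start node $v_0$.

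The access cost $d(u,v)$ is the shortest-path distance under $\lambda$. The migration cost is

$$m(u,v)=\min_{P:\,u\leadsto v}\ \max_{e\in P}\beta(e),\qquad m(v,v)=0 .$$

This is an ultrametric. Transit costs between providers are added in Section V; until then there is one provider.

A node set is *connected* if it induces a connected subgraph. We write $B_d(v,r)$ and $B_m(v,r)$ for closed balls. Both kinds are connected, because a prefix of a path costs no more than the path.

### B. Competitive Analysis

In round $t\ge1$, a multiset $\sigma_t$ of requests arrives at access points. The algorithm moves the server from $x_{t-1}$ to $x_t$, where $x_0=v_0$, and pays

$$m(x_{t-1},x_t)+\sum_{v\in\sigma_t}d(x_t,v).$$

It is *$c$-competitive* if its cost on every input is at most $c\cdot\mathrm{OPT}$ plus a constant that may depend on the network. For randomized algorithms we take expected costs against an oblivious adversary.

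For a network $N$, let $\rho_{\rm det}(N)$ and $\rho_{\rm rand}(N)$ be the infima of the achievable $c\ge1$. Thus $\rho(G)=\sup_N\rho_{\rm det}(N)$, over all networks on $G$.

We use two published results.

**Theorem II.1.** *Metrical task systems on $n$ points admit:*

*(a) a deterministic $(2n-1)$-competitive algorithm [6];*

*(b) a randomized algorithm with ratio $O(\log n)$ on ultrametrics and $O(\log^2n)$ on all metrics [7].*

The $O(\log n)$ bound is Theorem 1.3 of [7]. It is stated there for hierarchically separated trees, which approximate ultrametrics within a constant factor. Hence $\rho_{\rm det}(N)\le2n-1$ and $\rho_{\rm rand}(N)=O(\log n)$.

### C. Matchings Between Connected Sets

Two disjoint connected sets can be extended to the two sides of a bond, so $\nu=\nu(G)$ is also the size of a largest matching in a bond. Trees have $\nu=1$, rings and cacti have $\nu\le2$, and wheels have $\nu\le3$. A tree with $c$ additional links has $\nu\le c+1$. The ladder, that is, the $2\times k$ grid, has $\nu=k=n/2$.

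**Lemma II.2.** *If $S$ and $S'$ are disjoint connected sets, then at most $\nu$ pairwise disjoint connected sets meet both.*

*Proof.* Each such set contains a path from $S$ to $S'$ with no inner node in $S\cup S'$. Add the inner nodes of these paths to $S$. The enlarged set is connected and disjoint from $S'$. The last links of the paths form a matching between it and $S'$. ∎

## III. Lower Bounds for Intra-Provider Migration

We first show that hard networks can be transferred from a minor to the whole topology. We then attack a minor consisting of two trees and a matching.

### A. Passing to Minors

**Lemma III.1.** *Let $N'$ be a network on a connected minor $G'$ of $G$, and let $\eta>0$. There is a network $N$ on $G$, with the same number of access points, whose deterministic and randomized ratios are within a factor $1+\eta$ of those of $N'$.*

*Proof.* Since $G$ is connected, we may assume that the connected branch sets $V_x$ of the minor partition $V$. For each link $xy$ of $G'$, give its latency and transfer cost to one link between $V_x$ and $V_y$. Give all other links between branch sets values larger than the diameters of $N'$ under $d$ and $m$. Give links inside branch sets sufficiently small positive values. Choose one representative per branch set, and place the access points and the start node at the corresponding representatives.

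Projecting a schedule from $N$ to $N'$ does not increase its cost. Lifting a schedule from $N'$ to the representatives increases its cost by a factor of at most $1+\eta$. Both operations can be performed online, and both apply to the optimum. ∎

### B. The RUNG Adversary

A *double tree with $k$ rungs* consists of a tree $T_a$ on $a_0,\dots,a_{k-1}$, a tree $T_b$ on $b_0,\dots,b_{k-1}$, and the *rungs* $a_ib_i$. If $\nu(G)\ge k$, then $G$ has such a minor: keep $k$ matching links, and contract each of the two connected sets onto their endpoints.

Let $k\ge2$. Root $T_a$ at a leaf $a_0$, and number the rungs so that parents in $T_a$ have smaller indices than their children. Then $a_1$ is the only child of $a_0$. For $0<\varepsilon<1/k$, assign the following values.

| Link | Latency | Transfer cost |
|---|---|---|
| rung $0$ | $1$ | $\varepsilon^{k+1}$ |
| rung $i\ge1$ | $1$ | $\varepsilon^{i}$ |
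| $a_1a_0$ | $\varepsilon^{k}$ | $\varepsilon^{-1}$ |
| $a_i$ to its parent, $i\ge2$ | $\varepsilon^{k+1}$ | $\varepsilon^{-i}$ |
| links of $T_b$ | $\varepsilon^{k+1}$ | $\varepsilon^{-k}$ |

The access points are $a_1$ and $b_1$. Among the rungs $i\ge1$, higher ones are cheaper to cross but more expensive to reach. Rung $0$ is the cheapest to cross, but it is slightly too far from $a_1$.

> **RUNG** issues one request per round. If the online server is at a node $a_i$ with $i\ge1$, the request is at $b_1$. Otherwise it is at $a_1$.

**Lemma III.2.** *This network has $\rho_{\rm det}\ge(2k-1)/(1+O(\varepsilon))$, where the hidden constant depends only on $k$.*

*Proof.* Moving between different rungs $i$ and $i'$ costs exactly $\varepsilon^{-h}$, where $h=\max(i,i')$. Indeed, every such path uses a link of $T_b$ or the link from $a_h$ to its parent, and the path through $T_a$ uses nothing more expensive. Crossing a rung costs its transfer cost.

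Serving a request from the opposite tree costs at least $1$. Serving it from its own tree costs $\varepsilon^k$ at $a_0$, and at most $k\varepsilon^{k+1}\le\varepsilon^k$ elsewhere.

Let $i_t$ be the rung of the online server at the start of round $t$. In round $t$ the algorithm pays at least

$$c_t=\begin{cases}\varepsilon^{-\max(i_t,i_{t+1})}&\text{if } i_t\ne i_{t+1},\\ \varepsilon^{i_t}&\text{if } i_t=i_{t+1}\ge1,\\ \varepsilon^{k}&\text{if } i_t=i_{t+1}=0.\end{cases}$$

In the second case it either crosses its rung or serves from the opposite tree. In the third case it serves $a_1$ from $a_0$ or $b_0$.

We define $2k-1$ offline schedules. Each serves every request from the tree that contains it, so it suffices to specify the rung used in round $t$.

- For $1\le j<k$, schedule $P_j$ uses rung $j$ if $i_t<j$, and rung $0$ otherwise.
- For $0\le j<k$, schedule $Q_j$ uses rung $j$ if $i_t\le j$, and rung $0$ otherwise.

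We claim that together they pay at most $(1+O(\varepsilon))c_t$ in round $t+1$.

*Case $i_t\neq i_{t+1}$.* Let $h=\max(i_t,i_{t+1})$. The schedules $P_j$ with $j>h$ and $Q_j$ with $j\ge h$ keep their rungs. Hence $P_h$ pays at most $\varepsilon^{-h}+1$, and every other schedule pays at most $\varepsilon^{-h+1}+1$.

*Case $i_t=i_{t+1}=i\ge1$.* No schedule changes its rung. Schedule $Q_i$ pays at most $\varepsilon^i+\varepsilon^k$. Every other schedule is on rung $0$ or on a rung above $i$, and pays at most $2\varepsilon^{i+1}$.

*Case $i_t=i_{t+1}=0$.* Both requests are at $a_1$, so no schedule moves. Schedule $Q_0$ pays $\varepsilon^k$, and every other schedule pays at most $k\varepsilon^{k+1}$.

This proves the claim. Summing over the rounds gives

$$(2k-1)\,\mathrm{OPT}\le(1+O(\varepsilon))\,\mathrm{ALG}+\text{const},$$

where the constant covers round $1$. Since $c_t\ge\varepsilon^k$, the online cost is unbounded, and the lemma follows. ∎

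Apply Lemma III.1 with $k=\nu(G)$ and let $\varepsilon,\eta\to0$. The case $\nu(G)=1$ is trivial, so we obtain the following.

**Theorem III.3.** *Every topology satisfies $\rho(G)\ge2\nu(G)-1$, even if the supremum is restricted to networks with two access points. In particular, the $n$-node ladder has $n-1\le\rho(G)\le2n-1$.*

### C. Paths

The logarithm in our upper bound is needed already for $\nu=1$. The next lemma adapts the dyadic constructions of [5] and [8, Lemma 10] to weighted latencies.

**Lemma III.4.** *On the $n$-node path there is a network with constant bandwidth and $\rho_{\rm rand}\ge\lfloor\log_2n\rfloor/4$.*

*Proof.* Let $h=\lfloor\log_2n\rfloor$ and $L=2h+1$. Place a node at coordinate $\sum_jy_jL^{-j}$ for each $y\in\{0,1\}^h$, and set all transfer costs to $1$. Nodes that differ within the first $j$ bits are at distance at least $L^{-j}/2$. Nodes that agree on these bits are at distance at most $L^{-j}/(2h)$.

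The input consists of independent blocks of $h$ rounds. For each block, draw $y$ uniformly. In its $j$-th round, issue $2L^j$ requests at $y_1\cdots y_j0\cdots0$.

The online position before that round is independent of $y_j$. With probability $1/2$ it differs from $y$ in bit $j$, and then moving and staying both cost at least $1$. A block therefore costs at least $h/2$ in expectation. Moving to $y$ at the start of the block costs at most $1+h\cdot(1/h)=2$ in total.

This gives ratio $h/4$ on $2^h$ nodes. If $n>2^h$, append the remaining nodes at one end. Projecting them onto that end increases no cost. ∎

### D. Remarks

The networks of Theorem III.3 have exponentially spread latencies and bandwidths. The theorem makes no claim for hop-count latencies. Some spread in the bandwidths is unavoidable, by the $O(\mu\log n)$ bound of [1].

## IV. Competitive Intra-Provider Migration

Our algorithm TRACK simulates a randomized algorithm and stays near the gravity center of its distribution. That center may jump at a high migration cost while the distribution moves cheaply. To avoid following such jumps, TRACK identifies $O(\nu^2)$ *hubs* and uses a subroutine, GUIDE, to choose a hub near which to place the server.

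The analysis needs only that $m$ is a metric with connected balls. The ultrametric property enters through the factor $\xi$ below.

### A. The GUIDE Algorithm

Let $H$ be a set of at most $K$ nodes. Let $Y_0=o,Y_1,Y_2,\dots$ be a random sequence in $H$ with a fixed start $o$. In step $t$, GUIDE learns $q_t(D)=\Pr[Y_t\in D]$ for all $D\subseteq H$ and selects a node $u_t$, starting with $u_0=o$. Put $\xi=1$ if $m$ is an ultrametric, and $\xi=K$ otherwise.

For each integer $j$, join two points of $H$ if their $m$-distance is at most $2^j$. The components obtained for all $j$ are called *clusters*. They form a tree with root $H$ and singleton leaves, in which every inner node has at least two children.

For a non-singleton cluster $D$, let $w(D)$ be the least $2^j$ for which $D$ is a component. Then:

- the $m$-diameter of $D$ is at most $\xi w(D)$;
- points in different children of $D$ are more than $w(D)/2$ apart;
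- $w$ at least doubles from $D$ to its parent.

Set $\eta=1/(3K)$ and $\tau(D)=(3|D|-2)\eta$.

> **GUIDE** keeps $u_t=u_{t-1}$ if $q_t(D)\ge\tau(D)$ for all clusters $D$ containing $u_{t-1}$. Otherwise, it takes the largest such cluster $D$ that violates this condition. Starting from the parent of $D$, it repeatedly descends to a child $D'$ with $q_t(D')\ge\tau(D')+\eta$. The leaf it reaches is $u_t$.

**Lemma IV.1.** *GUIDE is well defined, $\Pr[Y_t=u_t]\ge1/(3K)$ for all $t$, and*

$$\sum_t m(u_{t-1},u_t)\le12\,\xi K\sum_t\mathbb E\,m(Y_{t-1},Y_t).$$

*Proof.* The root never violates the condition. Every inner cluster $D$ has at least two children, so $\tau(D)\ge\sum_{D'}(\tau(D')+\eta)$, summed over its children. Thus $q_t(D)\ge\tau(D)$ implies that the required child exists. After step $t$, all clusters containing $u_t$ satisfy the condition. In particular, $q_t(\{u_t\})\ge\eta$.

Charge each move to its largest violating cluster $D$. The move leaves $D$ and costs at most $\xi w(D^+)$, where $D^+$ is the parent of $D$. When GUIDE last entered $D$, or at time $0$, the probability of $D$ was at least $\tau(D)+\eta$. It has therefore dropped by more than $\eta$ during this stay. Different stays in $D$ are disjoint in time. Hence the total charge to $D$ is at most $\xi w(D^+)/\eta$ times the expected number of steps in which $Y$ leaves $D$.

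A step from $y$ to $y'\ne y$ leaves a chain of clusters. The values $w(D^+)$ along this chain sum to at most twice the value of the least cluster containing both points, and so to at most $4m(y,y')$. Summing over all steps proves the bound. ∎

### B. The TRACK Algorithm

Fix a randomized online algorithm with positions $X_0=v_0,X_1,\dots$. The joint law of $X_0,\dots,X_t$ is determined by the requests up to round $t$, so it is available to a deterministic algorithm. Round $0$ has no requests. Write

$$M(s,t)=\sum_{j=s+1}^t\mathbb E\,m(X_{j-1},X_j),\qquad K=4\nu^2,\qquad\delta=\frac1{40K}.$$

We regard a $d$-ball as given together with its center and radius. Least radii below are attained because $V$ is finite.

> **TRACK** divides time into *epochs*, and epochs into *phases*. The first epoch starts in round $0$. Each later epoch or phase starts in the first round not covered by its predecessor.
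>
> *An epoch starting in round $s$:*
>
> 1. Let $R$ be the least radius for which some ball $B_m(o,R)$ contains $X_s$ with probability at least $2/3$. Fix such an $o$, and let $\mathcal E$ be the event $m(o,X_s)\le R$. The epoch consists of the rounds $t\ge s$ with $M(s,t)\le R/72$.
> 2. A $d$-ball is *relevant* if it meets the random set $U=B_m(X_s,R/3)$ with probability at least $11/12$. As long as possible, select a relevant ball of least radius that is disjoint from those already selected. Let $Z$ be the set of their centers.
> 3. Partition $V$ into *cells* by assigning each node to a $d$-nearest member of $Z$, breaking ties by a fixed order of $Z$. Take a maximal matching among the links that join different cells. The set $H$ of *hubs* consists of its endpoints and $o$.
> 4. Define random *anchors* in $H$, starting with $Y_{s-1}=o$. If $m(X_t,Y_{t-1})\le3m(X_t,H)$, let $Y_t=Y_{t-1}$. Otherwise, let $Y_t$ be an $m$-nearest hub to $X_t$. Run GUIDE on the anchors conditioned on $\mathcal E$, obtaining hubs $u_t$.
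>
> *A phase starting in round $p$:*
>
> 5. Let $\gamma$ be a median of $m(X_p,H)$, conditioned on the event $\mathcal A=\mathcal E\cap\{Y_p=u_p\}$. The phase consists of the rounds $t\ge p$ of the epoch with $M(p,t)\le\delta\gamma/2$.
> 6. A relevant ball is *active* if it meets the random set $W=B_m(X_p,\gamma/2)$ with probability at least $1-2\delta$. Take an active ball $B^*$ of least radius. Move the server to a node $x\in B^*$ that is $m$-nearest to $u_p$, and keep it there throughout the phase.

Let $g_t$ be a *gravity center* of $X_t$, that is, a node minimizing $\mathbb E\,d(\cdot,X_t)$. Let $\phi_t$ be the minimum value, and put

$$r_t=\phi_t/\delta,\qquad B_t=B_d(g_t,r_t).$$

The first lemma shows, in particular, that the balls needed in Steps 2 and 6 exist.

**Lemma IV.2.** *In every round $t$, the ball $B_t$ is relevant for the current epoch and active for the current phase.*

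*Proof.* Markov's inequality gives

$$\Pr[X_t\notin B_t]\le\delta,\qquad\Pr[X_t\notin U]\le\tfrac1{24},\qquad\Pr[X_t\notin W]\le\delta .$$

If one of the three radii is zero, then so is the corresponding expected distance, and that probability is zero. The claim follows by a union bound, since $\delta\le1/24$. ∎

Next we bound the number of hubs. This is the only place where $\nu$ is used.

**Lemma IV.3.** *In every epoch, $|Z|\le2\nu$ and $|H|\le K$.*

*Proof.* If $R=0$, then $U=\{o\}$ with probability at least $2/3$. Every relevant ball then contains $o$, so $|Z|=1$.

Let $R>0$. Take an independent copy $X_s'$ of $X_s$, and let $U'=B_m(X'_s,R/3)$. If $U$ and $U'$ intersect, then $m(X_s,X_s')\le2R/3$. By the minimality of $R$, this has probability less than $2/3$ for each value of $X_s$. Thus $U$ and $U'$ are disjoint with probability at least $1/3$.

The expected number of selected balls that miss $U$ or $U'$ is at most $|Z|/6$. Conditioned on disjointness, it is at most $|Z|/2$. Hence, for some outcome, at least $|Z|/2$ selected balls meet both of the disjoint connected sets $U$ and $U'$. Lemma II.2 gives $|Z|\le2\nu$.

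Cells are connected: if a node is assigned to $z$, then so is every node on a shortest path from it to $z$. Contract the cells and take a spanning tree of the resulting graph. Each of its $|Z|-1$ edges splits $V$ into two connected sets, and each link between different cells crosses at least one of these splits. At most $\nu$ links of the matching cross any one split. Therefore

$$|H|\le2\nu(2\nu-1)+1\le K. \qquad ∎$$

The hubs are useful because a connected set that avoids them can meet only relevant balls that are close to each other.

**Lemma IV.4.** *Let $S$ be a single node or a connected set disjoint from $H$. If two relevant balls $B_d(g,r)$ and $B_d(g',r')$ both meet $S$, then $d(g,g')\le4r+4r'$.*

*Proof.* By the maximality of the matching, every link between different cells has an endpoint in $H$. Hence $S$ lies in one cell, say that of $z\in Z$.

By the greedy rule in Step 2, $B_d(g,r)$ meets a selected ball of radius at most $r$. Thus $d(g,Z)\le2r$. For $y\in S\cap B_d(g,r)$ we obtain $d(y,z)=d(y,Z)\le3r$, and so $d(g,z)\le4r$. Likewise, $d(g',z)\le4r'$. ∎

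**Lemma IV.5.** *The node $x$ chosen in a phase satisfies $m(x,u_p)\le7\gamma/2$. For every round $t$ of the phase and every $v\in V$,*

$$d(x,v)\le(360K+2)\,\mathbb E\,d(X_t,v).$$

*Proof.* By Lemmas IV.1 and IV.3, $\Pr[\mathcal A]\ge\frac23\cdot\frac1{3K}$. Since $\gamma$ is a conditional median, each of the events

$$\mathcal A^-=\mathcal A\cap\{m(X_p,H)\le\gamma\},\qquad\mathcal A^+=\mathcal A\cap\{m(X_p,H)\ge\gamma\}$$

has probability at least $1/(9K)>4\delta$.

As $B^*$ is active, it meets $W$ for some outcome in $\mathcal A^-$. For this outcome, Step 4 guarantees $m(X_p,u_p)=m(X_p,Y_p)\le3\gamma$. So $B^*$ contains a node within $m$-distance $3\gamma+\gamma/2$ of $u_p$. This proves the first claim.

Write $B^*=B_d(g^*,r^*)$. Since $B_t$ is active, $r^*\le r_t$. Both balls meet $W$ with probability at least $1-4\delta$, and hence for some outcome in $\mathcal A^+$. For that outcome, $W$ is connected and avoids $H$ if $\gamma>0$, and it is a single node if $\gamma=0$. Lemma IV.4 yields

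$$d(x,g_t)\le r^*+4r^*+4r_t\le9r_t=360K\phi_t .$$

Finally, $\phi_t\le\mathbb E\,d(X_t,v)$ by the choice of $g_t$, and $d(g_t,v)\le\phi_t+\mathbb E\,d(X_t,v)$ by the triangle inequality. The second claim follows. ∎

It remains to bound the migration cost. We begin with a single epoch, which may be cut short by the end of the input.

**Lemma IV.6.** *Let $x^1,\dots,x^J$ be the nodes chosen in the phases of an epoch. The closed walk $o,x^1,\dots,x^J,o$ has $m$-length at most $212\,\xi KR$.*

*Proof.* Suppose the anchor changes in round $t$. Put $a=m(X_t,Y_{t-1})$ and $b=m(X_t,Y_t)$, so that $b<a/3$. The anchor moves by at most $a+b\le2(a-b)$. Thus, in every round,

$$m(Y_{t-1},Y_t)\le2\big(m(X_t,Y_{t-1})-m(X_t,Y_t)\big).$$

Sum over the epoch, and use $m(X_t,Y_{t-1})\le m(X_{t-1},X_t)+m(X_{t-1},Y_{t-1})$ for $t>s$. The anchor travels at most twice the sum of $m(X_s,o)$ and the distance traveled by $X$ from round $s$ to the last round of the epoch.

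Conditioned on $\mathcal E$, this has expectation at most $2(R+\frac32\cdot\frac R{72})\le3R$. By Lemma IV.1, GUIDE travels at most $36\,\xi KR$.

Let phase $j$ start in round $p_j$ and have median $\gamma_j$. For $j<J$ we have $M(p_j,p_{j+1})>\delta\gamma_j/2$. All these rounds belong to the epoch, so

$$\sum_{j<J}\gamma_j\le\frac2\delta\cdot\frac R{72}\le2KR .$$

For the last phase, use its event $\mathcal A^+\subseteq\mathcal E$ and the fact that $o\in H$:

$$\frac{\gamma_J}{9K}\le\mathbb E\big[\mathbf 1_{\mathcal E}\,m(X_{p_J},o)\big]\le R+\frac R{72}\le2R .$$

Hence $\sum_j\gamma_j\le20KR$.

The closed walk $o,u_{p_1},\dots,u_{p_J},o$ has length at most $72\,\xi KR$. By Lemma IV.5, replacing each $u_{p_j}$ by $x^j$ adds at most $7\sum_j\gamma_j\le140KR$. ∎

**Theorem IV.7.** *On every input and for every simulated algorithm, TRACK pays at most $O(\nu^2)$ times the expected access cost and $O(\xi\nu^2)$ times the expected migration cost of that algorithm, with no additive term. With one provider, $\xi=1$, and hence*

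$$\rho_{\rm det}(N)\le O(\nu^2)\,\rho_{\rm rand}(N).$$

*Proof.* The access bound is Lemma IV.5. Let $M$ be the total expected migration cost of the simulated algorithm. Let the epochs $i=1,\dots,I$ have parameters $s_i,o_i,R_i$. Note that $o_1=v_0$.

For $i<I$ we have $R_i<72M(s_i,s_{i+1})$. By Markov's inequality, $B_m(v_0,3M)$ contains $X_{s_I}$ with probability at least $2/3$, so $R_I\le3M$. Thus $\sum_iR_i\le75M$.

With probability at least $1/3$, both $m(o_i,X_{s_i})\le R_i$ and $m(o_{i+1},X_{s_{i+1}})\le R_{i+1}$ hold. Consequently,

$$m(o_i,o_{i+1})\le R_i+R_{i+1}+3M(s_i,s_{i+1}).$$

These distances sum to at most $153M$.

Now route the server through $o_i$ at the beginning and the end of each epoch, which can only increase its cost. By Lemma IV.6, the total is at most $(212\cdot75\,\xi K+153)M=O(\xi\nu^2)M$. ∎

Simulating the algorithm of Theorem II.1(b) and recalling Theorem III.3, we obtain the main result.

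**Theorem IV.8.** *Every topology satisfies $2\nu(G)-1\le\rho(G)\le O(\nu(G)^2\log n)$.*

The hard double tree has only $2\nu$ nodes, so its randomized ratio is $O(\log\nu)$. Lemma III.1 transfers both of its ratios to $G$. Together with Theorem IV.7, this gives a statement in which $n$ does not appear.

**Corollary IV.9.** *If $\nu(G)\ge2$, then the supremum of $\rho_{\rm det}(N)/\rho_{\rm rand}(N)$ over single-provider networks on $G$ lies between $\Omega(\nu/\log\nu)$ and $O(\nu^2)$.*

### C. Minor-Closed Classes

For a minor-closed class $\mathcal F$ that contains a graph with a link, let $\rho_{\mathcal F}(n)$ be the maximum of $\rho(G)$ over its connected members with between $2$ and $n$ nodes. Consider three families, each indexed by $k$:

- the *ladders* with $k$ rungs;
- the *thetas*, in which two nodes are joined by $k$ internally disjoint paths of three links each;
- the *subdivided fans*, in which an apex is joined to each node of a $k$-node path by a separate path of two links.

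**Theorem IV.10.** *If $\mathcal F$ contains one of these three families entirely, then*

$$n-2\le\rho_{\mathcal F}(n)\le2n-1\qquad\text{for all } n\ge2.$$

*Otherwise $\rho_{\mathcal F}(n)=O(\log n)$, with a constant depending on $\mathcal F$. In the second case, $\rho_{\mathcal F}(n)=\Theta(\log n)$ if $\mathcal F$ contains all paths.*

*Proof.* Suppose that $\nu$ is unbounded on $\mathcal F$. Then $\mathcal F$ contains a double tree with $\lfloor n/2\rfloor$ rungs, and Theorems III.3 and II.1(a) give the linear bounds. If $\nu$ is bounded, then Theorem IV.8 and Lemma III.4 give the logarithmic bounds. It remains to show that $\nu$ is unbounded exactly when $\mathcal F$ contains one of the families.

The $k$-th member of each family has $\nu\ge k$, which proves one direction. For the other, take a double tree with sufficiently many rungs. Every large tree contains a long path or a large star. Choose one in $T_a$, keep only its rungs, and contract $T_b$ onto their endpoints. Then choose a long path or a large star in the contracted $T_b$, and again keep only its rungs.

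Discard the at most two rungs at star centers. Contract path nodes without a rung into a neighbor, and delete star leaves without a rung. Two stars now give a theta, and a star and a path give a subdivided fan. For two paths, the Erdős–Szekeres theorem provides many rungs that occur in the same or in opposite order on both, and these give a ladder.

So $\mathcal F$ contains arbitrarily large members of one family. Smaller members are minors of larger ones, so it contains the whole family. ∎

### D. Remarks

No minor-closed class has an intermediate ratio such as $\Theta(\log^2n)$ or $\Theta(\sqrt n)$. Trees, cacti and wheels are on the logarithmic side for all latencies and bandwidths. Outerplanar graphs include the ladders and are on the linear side, so neither planarity nor bounded treewidth is enough.

We have not optimized the constants. The results concern competitive ratios only, and TRACK needs to know the entire network.

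## V. Inter-Provider Migration

Suppose now that the nodes are divided among providers, and that crossing a provider boundary costs $\pi\ge0$, as in [1]. If $b(P)$ denotes the number of boundaries crossed by a path $P$, the migration cost becomes

$$m(u,v)=\min_{P:\,u\leadsto v}\Big(\max_{e\in P}\beta(e)+\pi\,b(P)\Big).$$

**Theorem V.1.** *For one server and any number of providers, every network on $G$ has a deterministic $O(\nu(G)^4\log^2n)$-competitive algorithm. The ratio does not depend on the latencies, the bandwidths or $\pi$.*

*Proof.* The cost of a concatenation of two paths is at most the sum of their costs, so $m$ is a metric. A prefix of a path costs no more than the path, so its balls are connected. Hence Section IV-B applies with $\xi=K=4\nu^2$, and TRACK loses a factor $O(\nu^4)$. Apply it to the $O(\log^2n)$-competitive algorithm of Theorem II.1(b). ∎

### A. Remarks

The inter-provider bounds stated in [1] assume constant bandwidth and grow with the diameter of the provider graph. Theorem V.1 replaces both dependencies by a dependence on $\nu$. Since a single provider is a special case, Theorem III.3 shows that this dependence must be at least linear.

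## VI. Conclusion

With arbitrary latencies and bandwidths, the deterministic difficulty of migrating one server is determined, up to polynomial and logarithmic factors, by the largest matching in a bond of the substrate. A large matching lets an adversary force a proportionally large ratio. If all such matchings are small, an approximate gravity center can be followed at little more than the cost of the distribution it represents. For one provider and minor-closed classes, this leaves only two regimes: at most logarithmic, or linear.

Three questions remain open. The first is whether the factor $\nu^2$ in Theorem IV.7 can be lowered to $\nu$. The second is whether the ratio is constant on classes with bounded $\nu$ that exclude a path. The third is which topologies are hard when latency is measured in hops.
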